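# HOW MANY COLUMNS DOES GRADIENT VERTEX PURSUIT NEED UNDER NOISE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient Vertex Pursuit (GVP) recovers a polytope with $s$ vertices in $s$ iterations, provided that there is no noise and there are no ties. We ask how long it must run when the data are only within distance $\varepsilon$ of such a polytope. For fixed $s$, we determine the answer up to a constant factor, jointly in the noise, the target error and the dimension, with no conditioning assumption. GVP always reaches error $(1+\eta)\varepsilon$ after a number of iterations that is polylogarithmic in $1/\varepsilon$ and bounded independently of the size of the matrix. The exponent is $s-1$ for targets below $2\varepsilon$ and $s-2$ for targets above it. Worst-case behavior also occurs without an adversary. On $m$ Dirichlet mixtures with Gaussian noise and two similar endmembers, the largest-residual rule selects $\Theta((\log m/\log\log m)^{s-2})$ columns with high probability.

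***Index Terms*—** Nonnegative matrix factorization, greedy pursuit, robustness, convex hull approximation

## 1. INTRODUCTION

Separable nonnegative matrix factorization with the sum-to-one constraint asks for a few columns of a matrix $Y$ whose convex hull contains all the others. Tran, Xiong, Chin and Tran [1] solve it with *Gradient Vertex Pursuit*. An iteration takes an arbitrary column outside the current sub-polytope and projects it onto that sub-polytope. It then adds the column that correlates best with the gradient of the loss at the residual. They prove correctness for exact data, observe robustness in experiments, and defer its analysis.

With noise, the added column need not be close to any vertex. One can still keep iterating until the data are well approximated.

**Definition 1** ($\delta$-hull)**.** *A set of columns is a $\delta$-hull of $Y$ if every column of $Y$ is within Euclidean distance $\delta$ of its convex hull.*

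This paper determines how many columns GVP collects before it has a $\delta$-hull.

### 1.1. Notation

The columns of $Y\in\mathbb R^{n\times m}$ are $Y_j$, the canonical basis vectors are $e_i$, and $\mathbf 1$ is the all-one vector. Norms are Euclidean, logarithms are natural, and vector inequalities are entrywise. We write $A\lesssim B$ for $A\le cB$, and $A\asymp B$ when both directions hold. Each theorem says what $c$ may depend on. For $\varepsilon>0$ and $0<\delta\le1/3$, put

$$\ell=\log\frac1\delta,\qquad r=\log\Big(1+\frac\delta\varepsilon\Big),\qquad \beta=\frac{\log\ell}{n},\qquad \Lambda=1+\frac{\ell}{r+\beta}.$$

### 1.2. Problem statement

**Assumption 2** (Approximate convex hull)**.** *Some set of at most $s$ columns is an $\varepsilon$-hull of $Y$, and its convex hull $\mathcal C$ has diameter at most one.*

After scaling, every matrix satisfies this with $\varepsilon$ equal to the best error attainable by $s$ columns. We allow the same losses as [1].

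**Assumption 3.** *The loss $f$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and is minimized at $0$. We put $\theta=\mu/L$, so that $\theta=1$ for the squared Euclidean loss.*

Run GVP with the squared Euclidean loss, using only residuals of norm greater than $\delta$, until none is left (Algorithm 7). Let $N_s(n,\varepsilon,\delta)$ be the largest number of columns it can select. The supremum is over all $m$, all nonnegative $Y$ satisfying Assumption 2, and all choices of residuals. For $n>s\ge3$ we prove that

$$N_s(n,\varepsilon,\delta)\asymp\begin{cases}\Lambda^{s-2},&\delta\ge(2+\eta)\varepsilon,\\ \Lambda^{s-1},&(1+\eta)\varepsilon\le\delta\le(2-\eta)\varepsilon,\end{cases}$$

with constants depending only on $s$ and $\eta$. For example, error $3\varepsilon$ costs on the order of $(\ell/\log\ell)^{s-2}$ columns in fixed dimension, and $\ell^{s-2}$ columns once $n\ge\log\ell$. Error $\varepsilon^{0.99}$ costs only $O_s(1)$ columns as $\varepsilon\to0$.

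Selecting vertices by separation and linear maximization goes back at least to Clarkson [2]. It also underlies XRAY [3], whose sensitivity to ties is discussed in [3, 4]. The noise guarantees of [4, 5, 6] use exactly $s$ columns, but they require the noise to be small relative to a conditioning parameter.

The closest work is that of Blum, Har-Peled and Raichel [7], which needs no such parameter. They analyze the farthest-point algorithm, which is GVP with the largest residual. They show that it reaches error $8\varepsilon^{1/3}+\varepsilon$ with $O(s\varepsilon^{-2/3})$ columns. For fixed $s$, we improve the error to $(1+\eta)\varepsilon$ and the count to a power of $\log(1/\varepsilon)$, for every rule of choosing residuals. Their bound is better in its dependence on $s$. For arbitrary rules, we show that exponential dependence is unavoidable.

Two ideas are borrowed. Logarithmic cells near the boundary of a polytope are standard in cap coverings and Hilbert geometry [8, 9]. The argument of Section 4 was suggested by multivariate records [10].

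## 2. THEORETICAL FOUNDATION

Each column that GVP selects is extreme in some direction, and in that direction it is well ahead of all earlier selections. Accordingly, call a sequence of points $p_t$ with unit vectors $u_t$ a *$\delta$-ladder* if

$$u_t^T(p_t-p_k)\ge0\ \text{ for all }k,\qquad u_t^T(p_t-p_k)\ge\delta\ \text{ for all }k<t.\tag{1}$$

Subsequences and translates of ladders are ladders. The first lemma shows that noise alone cannot sustain a long ladder in any dimension.

**Lemma 4.** *Let $\|\nu_t\|\le\varepsilon$ and $\|u_t\|=1$ for $t=1,\dots,T$. Suppose that $u_t^T(\nu_t-\nu_k)\ge\lambda\varepsilon$ for all $k<t$, where $\lambda>1$. Then $T$ is bounded by a function of $\lambda$ alone. If $\lambda>2$, then $T\le1$.*

*Proof.* Let $\bar\nu_t$ be the mean of the first $t$ vectors. Averaging the hypothesis gives $\|\nu_t-\bar\nu_{t-1}\|\ge\lambda\varepsilon$. The running variance identity reads

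$$\sum_{t=2}^T\Big(1-\frac1t\Big)\|\nu_t-\bar\nu_{t-1}\|^2=\sum_{t=1}^T\|\nu_t-\bar\nu_T\|^2\le T\varepsilon^2.$$

Hence $\lambda^2(T-1-\log T)\le T$, which bounds $T$. The last claim follows from $\|\nu_2-\nu_1\|\le2\varepsilon$. ∎

For the rest of this section, fix $D\ge1$, $\eta\in(0,1]$ and $(1+\eta)\varepsilon\le\delta\le1/3$. Constants depend only on $D$ and $\eta$. Let $V_0,\dots,V_D\in\mathbb R^n$ have pairwise distances at most one; they need not be affinely independent. Consider a $\delta$-ladder with

$$p_t=z_t+\nu_t,\quad z_t\in\operatorname{conv}\{V_i\},\quad\|\nu_t\|\le\varepsilon,\quad u_t^T(V_i-z_t)\le\varepsilon\ \text{ for all }i.\tag{2}$$

Write each $z_t$ as a convex combination of the $V_i$, and split the ladder into $D+1$ classes according to a vertex of largest weight. By symmetry, it suffices to study the class of $V_0$. For $t$ in this class, let $x_t\in[0,1]^D$ hold the weights on $V_1,\dots,V_D$, and set

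$$a_{t,i}=u_t^T(V_0-V_i),\qquad g_t=\sum_{i=1}^D|a_{t,i}|\,x_{t,i},\qquad B=D+2.$$

Then $u_t^T(z_k-z_t)=a_t^T(x_t-x_k)$, and

$$|a_{t,i}|\le1,\qquad a_{t,i}\ge-B\varepsilon,\qquad g_t\le B\varepsilon.\tag{3}$$

To see the last two bounds, let $\varphi_i=\max_ju_t^TV_j-u_t^TV_i\ge0$. By (2), the weighted mean of the $\varphi_i$ is at most $\varepsilon$, so $\varphi_0\le(D+1)\varepsilon$. Both bounds follow from $a_{t,i}=\varphi_i-\varphi_0$.

Put $\tau=(\delta-\varepsilon)/4\ge\eta\delta/8$. For $g>0$, let

$$\rho=1+\tau/g,\qquad J=\lceil\log(D/\tau)/\log\rho\rceil.$$

The intervals $I_0=[0,\tau/D]$ and $I_j=(\rho^{j-1}\tau/D,\rho^j\tau/D]$, for $1\le j\le J$, cover $[0,1]$. Their $(J+1)^D$ products are called *$g$-cells*.

**Lemma 5.** *Each $g$-cell contains $x_t$ for only $O(1)$ indices $t$ with $g_t\le g$. Consequently,*

$$\#\{t:g_t\le g\}\lesssim\Big(1+\frac{\ell}{\log(1+\delta/g)}\Big)^D.$$

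*Proof.* Let $k<t$ be two such indices in one cell. Then $|x_{k,i}-x_{t,i}|\le(\rho-1)x_{t,i}+\tau/D$, so

$$|u_t^T(z_t-z_k)|\le(\rho-1)g_t+\tau\le2\tau.$$

By (1),

$$u_t^T(\nu_t-\nu_k)\ge\delta-2\tau=(\delta+\varepsilon)/2\ge(1+\eta/2)\varepsilon,$$

and Lemma 4 applies. The count follows from $\log(D/\tau)\lesssim\ell$ and $\log\rho\ge(\eta/8)\log(1+\delta/g)$. ∎

So far only the second half of (1) has been used. In low dimension, the first half forces $g_t$ to be much smaller than $\varepsilon$ for all but a few indices. This is the source of the term $\beta$.

**Theorem 6.** *A $\delta$-ladder satisfying (2) has length $\lesssim\Lambda^D$. If $\varepsilon\le\delta^2/(64(D+1)^2)$, its length is at most $(D+1)2^D$.*

*Proof.* Call the $B\varepsilon$-cells *fine*, and let $\rho_0,J_0$ be their parameters. By (3), Lemma 5 with $g=B\varepsilon$ applies to the whole class.

Under the hypothesis of the second claim, $\tau^2\ge\delta^2/64\ge BD\varepsilon$, so $J_0=1$. Also $(\delta+\varepsilon)/2>2\varepsilon$, so each fine cell holds at most one index. This proves the second claim.

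In general, Lemma 5 gives the bound $\lesssim(1+\ell/r)^D$, which suffices when $\beta\le40r$. Suppose then that $\beta>40r>27$, and put $\gamma=e^{-\beta/8}<1/17$. By Lemma 5, the number of indices with $g_t\le\gamma\varepsilon$ is $\lesssim(1+8\ell/\beta)^D\lesssim\Lambda^D$. Call the remaining indices *heavy*.

Cover the ball of radius $\varepsilon$ by at most $(17/\gamma)^n\le\gamma^{-2n}$ balls of radius $\gamma\varepsilon/8$. Color each $t$ by one such ball containing $\nu_t$. Set

$$\xi=\frac{\gamma}{6BD},\qquad w=1+\Big\lceil\frac{\log(1/\xi)}{\log\rho_0}\Big\rceil\lesssim\frac1\gamma.$$

Index the fine cells by $\{0,\dots,J_0\}^D$, and divide them into diagonals parallel to $\mathbf 1$. There are at most $D(J_0+1)^{D-1}\lesssim\ell^{D-1}$ diagonals. If the cell of $x'$ is at least $w$ places above the cell of $x$ on a diagonal, then $x\le\xi x'$.

We claim that the heavy indices of one color occupy at most $2w$ cells of any diagonal. Otherwise, three of them, $k,t,t'$, satisfy $x_k\le\xi x_t$ and $x_t\le\xi x_{t'}$. In particular, $x_k\le x_t/2$ and $x_t\le\xi\mathbf 1$. By (3), the negative entries of $a_t$ contribute an amount $g^-\le BD\xi\varepsilon=\gamma\varepsilon/6$ to $g_t$. Therefore

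$$u_t^T(z_k-z_t)=a_t^T(x_t-x_k)\ge\tfrac12(g_t-g^-)-g^->\gamma\varepsilon/4.$$

Since $\|\nu_k-\nu_t\|\le\gamma\varepsilon/4$, we get $u_t^T(p_k-p_t)>0$. This contradicts (1) and proves the claim.

Each fine cell holds $O(1)$ indices, so the number of heavy indices is

$$\lesssim\gamma^{-2n-1}\ell^{D-1}\le\ell^{D-5/8}\lesssim(\ell/\log\ell)^D\le(\ell/\beta)^D\lesssim\Lambda^D.\qquad∎$$

## 3. GRADIENT VERTEX PURSUIT WITH A TOLERANCE

The following is the algorithm of [1], with a tolerance in place of a fixed number of iterations.

**Algorithm 7** (GVP with tolerance $\delta$)**.**

**Input:** *a matrix $Y$, a loss $f$, and $\delta>0$.*
**Output:** *a $\delta$-hull of $Y$.*
**Procedure:**

1. *Let $p_1$ be a column of largest norm, and set $t=1$.*
2. *Let $\mathcal C^t=\operatorname{conv}\{p_1,\dots,p_t\}$. For each $l$, compute $P_l=\operatorname{argmin}_{z\in\mathcal C^t}f(Y_l-z)$ and $R_l=Y_l-P_l$.*
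3. *If $\|R_l\|\le\delta$ for all $l$, return $p_1,\dots,p_t$.*
4. *Choose any $l$ with $\|R_l\|>\delta$. Let $p_{t+1}$ be a column maximizing $\nabla f(R_l)^TY_j$.*
5. *Increase $t$ by one and go to step 2.*

**Theorem 8** (Number of columns selected by GVP)**.** *Let $n>s\ge3$, $\varepsilon>0$, $0<\delta\le1/3$ and $0<\eta\le1/2$. Write $N=N_s(n,\varepsilon,\delta)$. The following hold, with constants depending only on $s$ and $\eta$.*

*(a) If $\delta\ge(2+\eta)\varepsilon$, then $N\asymp\Lambda^{s-2}$.*

*(b) If $(1+\eta)\varepsilon\le\delta\le(2-\eta)\varepsilon$, then $N\asymp\Lambda^{s-1}$.*

*(c) If $\delta\le\varepsilon$, then $N\ge n$, so no dimension-free bound exists.*

*(d) If $\delta\le1/(12s^{3/2})$ and $\varepsilon\le\delta^2/(64s^2)$, then $2^{s-2}\le N\le s2^{s-1}+1$.*

*The upper bounds hold for every loss in Assumption 3, with $\theta\delta$ in place of $\delta$ and with constants that also depend on $\theta$.*

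*Proof of the upper bounds.* For $t\ge2$, let $R=Y_l-P_l$ be the residual that selects $p_t$, and let $u_t=\nabla f(R)/\|\nabla f(R)\|$. Assumption 3 gives $u_t^TR\ge\theta\|R\|$. For $k<t$, the optimality of $P_l$ gives

$$u_t^Tp_k\le u_t^TP_l\le u_t^TY_l-\theta\delta\le u_t^Tp_t-\theta\delta.$$

Since $p_t$ maximizes $u_t^TY_j$ over all columns, $p_2,p_3,\dots$ is a $\theta\delta$-ladder.

Let $z_t$ be the point of $\mathcal C$ nearest to $p_t$. The vertices of $\mathcal C$ are columns, so

$$u_t^T(V-z_t)\le u_t^T(p_t-z_t)\le\varepsilon\quad\text{for all }V\in\mathcal C.\tag{4}$$

Thus (2) holds with $D=s-1$, repeating vertices if necessary. Theorem 6 gives the upper bounds in (b) and (d).

For (a), let $E$ be the linear space parallel to the affine hull of $\mathcal C$, and let $u_t'$ be the projection of $u_t$ onto $E$. Both $Y_l$ and $P_l$ are within $\varepsilon$ of $\mathcal C$, so the component of $R$ orthogonal to $E$ has norm at most $2\varepsilon$. Hence $\theta\|R\|\le\|u_t'\|\|R\|+2\varepsilon$, and

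$$\|u_t'\|\ge\theta-2\varepsilon/\delta\ge c_0:=\theta\eta/(2+\eta).$$

Move from $z_t$ in the direction $u_t'$ to the last point $z_t'$ of $\mathcal C$. By (4), $\|z_t'-z_t\|\le\varepsilon/c_0$. The move does not decrease the inner product with $u_t$, so $u_t^T(V-z_t')\le\varepsilon$ for all $V\in\mathcal C$. The point $z_t'$ lies on a proper face of $\mathcal C$, and so in the hull of at most $s-1$ vertices.

Group the indices by this set of vertices, and by a ball of radius $\varepsilon/2$ containing $z_t-z_t'$. Since $\dim E<s$, only $O(1)$ groups are needed. In a group whose ball has center $c$, the translated ladder $p_t-c$ satisfies (2) with base points $z_t'$, noise level $3\varepsilon/2$ and $D=s-2$. As $\theta\delta\ge\frac43\cdot\frac32\varepsilon$, Theorem 6 applies. Replacing $\varepsilon$ by $3\varepsilon/2$ changes $\Lambda$ by at most a constant factor. ∎

*Proof of the lower bounds.* For (c), take the columns $0,\varepsilon e_1,\dots,\varepsilon e_n$, with $\mathcal C=\{0\}$. After $\varepsilon e_1,\dots,\varepsilon e_t$ have been selected, the residual of $\varepsilon e_{t+1}$ has norm greater than $\varepsilon$ and selects that same column.

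One construction serves for the other three parts. Set

$$(D,h,H)=\begin{cases}(s-2,\ 2\delta,\ 2\delta)&\text{for (a) and (d)},\\ (s-1,\ \varepsilon,\ (2-\eta/2)\varepsilon)&\text{for (b)}.\end{cases}$$

In both cases $\varepsilon\le h\le2\delta$, $\ \delta<H\le2\delta$, and $0\le H-h\le(1-\eta/2)\varepsilon$. Write $\mathbb R^n=\mathbb R^D\times\mathbb R^{k+1}$, so that $k\ge n-s\ge n/(s+1)$. Let $e$ be the last basis vector of $\mathbb R^{k+1}$.

*The data.* Let $J\ge1$ be an integer and let $T\ge(J+1)^D$; both are chosen below. Put $\xi=\eta\varepsilon/(4H)$ and $\zeta=\frac12\xi T^{-1/k}$. There are unit vectors $\omega_j\in\mathbb R^{k+1}$, indexed by $j\in\{0,\dots,J\}^D$, that lie within $\xi$ of $e$ and are pairwise at least $\zeta$ apart. Indeed, by volume, a maximal $\zeta$-separated subset of the $k$-dimensional ball of radius $\xi/2$ has at least $T$ points. Lift these points to the upper unit hemisphere.

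Let $\rho=9D\delta/(\varepsilon\zeta^2)$. Define levels $c_0=0$, $\ c_i=\rho^{i-J}/(2D)$ for $1\le i\le J$, and $c_{J+1}=\infty$. We will arrange that

$$c_1\ge6\sqrt D\,\delta.\tag{5}$$

Put $A=4\delta/c_1$, so that $DA^2\le4/9$. Define

$$x_j=(c_{j_i})_{i\le D},\qquad a_j=(4\delta/c_{j_i+1})_{i\le D},\qquad v_j=(-a_j,\omega_j).$$

The columns of $Y$ are the vertices of $\Delta=\operatorname{conv}\{0,e_1/2,\dots,e_D/2\}$, together with

$$q=(HA\mathbf 1,-he),\qquad p_j=(x_j,\varepsilon\omega_j),\qquad y_j=q+Hv_j.$$

The first block of every column is nonnegative and has sum at most $1/2$, since $DHA\le\frac43\sqrt D\,\delta\le c_1$. The second block of $y_j$ has norm at most $H-h+H\xi\le(1-\eta/4)\varepsilon$. Also $\|q\|\le3\delta\le1/4$. Therefore Assumption 2 holds, with $\mathcal C=\operatorname{conv}(\Delta\cup\{q\})$ in (a) and (d), and with $\mathcal C=\Delta$ in (b).

The column $q$ is the unique maximizer in the direction $(0,-e)$. Rotate this direction onto that of $\mathbf 1$, and translate by a large multiple of $\mathbf 1$. The matrix becomes nonnegative, and $q$ becomes its unique longest column. Later iterations are invariant under rigid motions, so we keep the original coordinates and start from $q$.

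*The run.* List the indices $j$ in order of nonincreasing $\sum_ij_i$, and choose the exterior points $y_j$ in that order. We show by induction that $y_j$ selects $p_j$.

If $j'$ precedes $j$, then $j_i'>j_i$ for some $i$, and so $a_j^Tx_{j'}\ge4\delta$. Hence

$$v_j^Tp_{j'}\le-3\delta\le-HDA^2-h\le v_j^Tq.$$

It follows that the projection of $y_j$ onto the current sub-polytope is $q$. The residual is $Hv_j$, whose norm exceeds $\delta$. Moreover,

$$v_j^Tp_j\ge\varepsilon-4D\delta/\rho>\varepsilon(1-\zeta^2/2).$$

For any other column, the first block contributes at most zero to the inner product with $v_j$. The second block contributes at most $\varepsilon(1-\zeta^2/2)$ for $p_{j'}$ with $j'\ne j$. It contributes at most $\varepsilon(1-\eta/4)\le\varepsilon(1-\zeta^2/2)$ for any $y_{j'}$, and at most zero otherwise. So $p_j$ is the unique maximizer, and $N\ge(J+1)^D$.

*The parameters.* For (d), take $J=1$ and $T=2^D$. Then (5) holds.

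For (a) and (b), we may assume $\delta\le1/(144D^3)$, since otherwise $\Lambda\lesssim1$. Take $T=(2\ell)^D$. This fixes $\rho$, and

$$1\le\log\rho=\log\frac{9D\delta}\varepsilon+2\log\frac2\xi+\frac{2D}k\log(2\ell)\lesssim r+\beta.$$

Take $J=1+\lfloor\ell/(2\log\rho)\rfloor$. Then $J+1\le2\ell$, and $c_1\ge\sqrt\delta/(2D)$, which implies (5). Finally, $J\gtrsim\Lambda$. ∎

**Remark.** In (d), the simplex $\mathcal C$ does not depend on $\varepsilon$. The noise breaks ties, so every maximizer is unique, and GVP selects $2^{s-2}$ columns that are not vertices of $\mathcal C$. Thus no positive noise level depending on $\mathcal C$ alone extends the $s$-step guarantee of [1, Theorem 9].

**Computational complexity.** For the squared Euclidean loss, an iteration needs $O(nm)$ operations to update inner products, and $m$ quadratic programs in $t$ variables. For fixed $s$ and $\eta$, error $(1+\eta)\varepsilon$ therefore takes polylogarithmically many passes over the data. Table 1 compares guarantees that need no conditioning. The two set-system methods of [7] are not vertex pursuits and are listed for reference.

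**Table 1.** Guarantees under Assumption 2, for small $\varepsilon$.

| Algorithm | Error | Columns |
|---|---|---|
| Hitting set by nets [7] | $\varepsilon$ | $O(ns\log s)$ |
| Greedy set cover [7] | $(1+\eta)\varepsilon$ | $O(s(\eta\varepsilon)^{-2}\log m)$ |
| Farthest point [7] | $8\varepsilon^{1/3}+\varepsilon$ | $O(s\varepsilon^{-2/3})$ |
| GVP, any rule (Theorem 8) | $(1+\eta)\varepsilon$ | $O_{s,\eta}(\log^{s-1}(1/\varepsilon))$ |
| GVP, any rule (Theorem 8) | $\varepsilon^{1-\gamma}$, $0<\gamma<1$ | $O_s(\gamma^{-(s-2)})$ |

## 4. SYNTHETIC DATA

The lower bounds above use designed noise and badly chosen residuals. We now prove that, in fixed dimension, the order in Theorem 8(a) appears with neither.

Use the squared Euclidean loss, and always choose a largest residual $R_l$. With $u=R_l/\|R_l\|$, the selected column $p$ satisfies

$$\operatorname{dist}(p,\mathcal C^t)\ge u^T(p-P_l)\ge\|R_l\|.$$

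So the selected column is itself a farthest one.

### 4.1. Model

As in the experiments of [1], the data consist of pure columns, Dirichlet mixtures and Gaussian noise. Our endmembers are specific, and two of them are similar.

Fix $n>s\ge3$ and put $D=s-2$. Fix positive parameters $\alpha_1,\dots,\alpha_D,\alpha_+,\alpha_-$ and a number $\kappa>1/\alpha_{\min}$. Set

$$M=\log m,\qquad\sigma=m^{-\kappa},\qquad h=\sigma M^2,$$

$$W_i=\mathbf 1+e_i/2\quad(i\le D),\qquad W_\pm=\mathbf 1\pm he_{D+1}.$$

Let $Y=W[I_s,X']+\sigma Z$. The columns of $X'$ are independent Dirichlet$(\alpha)$ vectors, and $Z$ is an independent standard Gaussian matrix. Noise columns have norm $O(\sigma\sqrt M)=o(h)$ with high probability, so $W_+$ and $W_-$ are far apart relative to the noise.

**Theorem 9.** *With probability tending to one as $m\to\infty$, for every $\delta\in[12\sigma\sqrt M,h]$, Algorithm 7 with the largest-residual rule selects*

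$$\Theta\big((\log m/\log\log m)^{s-2}\big)$$

*columns. The constants depend only on $n,s,\alpha,\kappa$.*

### 4.2. Proof

Throughout, $m$ is large. Call coordinate $D+1$ *vertical*. For column $j$, let $x_j\in\mathbb R^D$ hold its weights on $W_1,\dots,W_D$. Let $\lambda_j^\pm$ be its weights on $W_\pm$, and let $g_j$ be the vertical entry of $Z_j$.

The farthest point will be essentially the eligible column with the most vertical noise. Columns near the missing endmember are rare, so their noise is less extreme. The algorithm therefore approaches that endmember in small steps.

**Typical events.** Write the Dirichlet weights as $\Gamma_i/\Gamma$, where the $\Gamma_i$ are independent gamma variables and their sum $\Gamma$ is independent of the weights. For a proper subset $I$ of the coordinates and $b_i\in(0,1]$,

$$\Pr(\Gamma_i/\Gamma\le b_i\text{ for all }i\in I)\asymp\prod_{i\in I}b_i^{\alpha_i}.\tag{6}$$

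For the upper bound, intersect with the independent event $\Gamma\le1$. For the lower bound, require $\Gamma_i\le b_i$ on $I$, and require one other gamma variable to exceed one.

Define the *depth* $\pi(x)=\sum_{i\le D}\alpha_i\log(1/x_i)$. If $\pi(x)\ge y\ge D$, there are nonnegative integers $n_i\le\alpha_i\log(1/x_i)$ with sum $\lfloor y\rfloor-D$. For a mixed column, a union bound and (6) therefore give

$$\Pr(\pi(x_j)\ge y)\lesssim(1+y)^De^{-y}.\tag{7}$$

Put

$$\rho=M^4,\qquad c=4\alpha_{\max}+1,\qquad w=(D+c+2)\log M,$$

$$K=w+\sum_{i\le D}\alpha_i\log\rho,\qquad J=\Big\lfloor\frac M{2DK}\Big\rfloor\asymp\frac M{\log M}.$$

A *corner* is a vector $b=(e^{-j_iK/\alpha_i})_{i\le D}$ with $j\in\{1,\dots,J\}^D$. Its depth is a multiple of $K$ and is at most $M/2$. Fix $\kappa'\in(1/\alpha_{\min},\kappa)$ and put $\mu_0=m^{-\kappa'}$. Then $h=o(\mu_0)$, and every corner satisfies $\mu_0\le b_i\le1/\rho$.

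For $0\le y\le M/2$, define $\chi(y)$ by $\Pr(g\ge\chi(y))=M^ce^y/m$, where $g$ is standard normal. Then $\chi(y)\asymp\sqrt M$. The following events hold with probability tending to one.

* **(E0)** All noise columns have norm at most $\nu=2\sigma\sqrt M$. All weights of mixed columns are at least $\mu_0$. Pure columns have $|g_j|\le M^{1/4}$.
* **(E1)** For each corner $b$ and each sign, some mixed column has $x_j\le b$, $\ \lambda_j^\mp\le1/\rho$ and $\pm g_j\ge\chi(\pi(b))$.
* **(E2)** For each corner $b$, no mixed column has both $\pi(x_j)\ge\pi(b)+w$ and $|g_j|\ge\chi(\pi(b))-12/M$.

Event (E0) follows from Gaussian tail bounds and (6).

In (E1), each mixed column succeeds with probability $\gtrsim M/m$, by (6). So each of the at most $2M^D$ requirements fails with probability $e^{-\Omega(M)}$.

In (E2), lowering a threshold of order $\sqrt M$ by $12/M$ changes the Gaussian tail by a factor $1+o(1)$. By (7), the expected number of violations at one depth is $\lesssim M^{D+c}e^{-w}=M^{-2}$. There are at most $M$ depths.

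Assume all three events from now on.

**Upper bound.** The pure columns form an $\varepsilon$-hull with $\varepsilon=2\nu$, and $\delta\ge3\varepsilon$. Since $n$ is fixed and $\ell\asymp M$, Theorem 8(a) gives the upper bound.

**The first $s-1$ columns.** For any weight vector $\lambda$,

$$\Big\|\sum_i\lambda_iW_i\Big\|^2=\sum_i\lambda_i\|W_i\|^2-\sum_{i<i'}\lambda_i\lambda_{i'}\|W_i-W_{i'}\|^2.$$

For a mixed column, the last sum is at least $\mu_0/(4s)$. Noise changes squared norms by $O(\nu)=o(\mu_0)$, so the first selected column is pure.

Regard $W_+$ and $W_-$ as one cluster, and every other endmember as a cluster of its own. Replacing $W_\pm$ by $\mathbf 1$ and deleting the noise moves each column by at most $2h$. It leaves a fixed simplex with $s-1$ vertices.

Suppose that the selected columns are pure and represent a proper face $F$ of this simplex. Let $d_F\gtrsim1$ be the largest distance from a vertex to $F$. By convexity, the collapsed mixed columns are within $(1-\mu_0)d_F$ of $F$. The true residual norms differ from the collapsed distances by at most $4h=o(\mu_0)$. So the next selection is a pure column from a new cluster.

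After $s-1$ selections, we thus have the pure columns of $W_1,\dots,W_D$ and a pure column $q$ of one of $W_\pm$. The events cover both signs, so assume that $q$ belongs to $W_-$. Translate the data by $-\mathbf 1$, and put $G=2h-\sigma g_q\in[2h-\nu,2h+\nu]$.

**An upper bound on all residuals.** Compare $Y_j$ with the point of $\mathcal C^{s-1}$ that has weights $x_j$ on the first $D$ pure columns and the remaining weight on $q$. The vertical difference is at least $-2\nu$. It is at most

$$(1-\mathbf 1^Tx_j)G+(\mathbf 1^Tx_j)\nu+\sigma g_j\le G+\sigma g_j.$$

The rest of the difference has norm at most $2\nu$. Since $G+\sigma g_j\ge h\ge2\nu$, for all $t\ge s-1$ we have

$$\operatorname{dist}(Y_j,\mathcal C^t)\le G+\sigma g_j+2\nu^2/h=G+\sigma g_j+8\sigma/M.\tag{8}$$

**A lower bound on some residuals.** Say that column $k$ *blocks* a corner $b$ if $x_{k,i}<\rho b_i$ for all $i$. A corner is *free* if no selected column other than $q$ blocks it. Since $\rho b_i\le1$, all $J^D$ corners are free at time $s-1$.

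For a free corner $b$, let

$$v=e_{D+1}-\sum_{i\le D}\frac{8h}{\rho b_i}e_i.$$

Its nonvertical part has norm at most $M^{-2}$. So for every column $k$, up to an error of at most $\sigma/M$, the value $v^TY_k$ equals

$$h(\lambda_k^+-\lambda_k^-)-4h\sum_{i\le D}\frac{x_{k,i}}{\rho b_i}+\sigma g_k.$$

This gives $v^Tq\le h-G+\sigma/M$. Because $b$ is free, every other selected column has $v^TY_k\le-2h\le h-G$. The column $j$ supplied by (E1) for the plus sign satisfies

$$v^TY_j\ge h-(5D+2)h/\rho+\sigma g_j-\sigma/M\ge h+\sigma g_j-2\sigma/M.$$

The gap between $Y_j$ and $\mathcal C^t$ along $v$ is thus at least $G+\sigma g_j-3\sigma/M$. Dividing by $\|v\|\le1+M^{-4}$ loses at most $4hM^{-4}\le\sigma/M$. Therefore

$$\operatorname{dist}(Y_j,\mathcal C^t)\ge G+\sigma\chi(\pi(b))-4\sigma/M>h.\tag{9}$$

**Counting.** By (9), the algorithm cannot stop while a corner is free. The next selected column $k$ is a farthest one, so (8) and (9) give $g_k\ge\chi(\pi(b))-12/M$ for every free corner $b$. By (E0), column $k$ is mixed. By (E2),

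$$\pi(x_k)<\pi(b)+w\quad\text{for every free corner }b.\tag{10}$$

Suppose that $k$ blocks two distinct free corners $b,b'$, with $\pi(b)\le\pi(b')$. Their entrywise minimum has depth at least $\pi(b)+K$. Hence

$$\pi(x_k)>\pi(b)+K-\sum_{i\le D}\alpha_i\log\rho=\pi(b)+w,$$

which contradicts (10). So each iteration blocks at most one free corner. At least $J^D\asymp(M/\log M)^{s-2}$ mixed columns are selected before the algorithm stops or finds the last pure column. ∎

## 5. CONCLUSIONS

GVP tolerates noise if it is allowed extra columns. Under any choice of residuals, it comes within a factor $1+\eta$ of the best $s$-column error after polylogarithmically many iterations. For fixed $s$ the bounds are tight, and random data with two similar endmembers attain the bound for error $3\varepsilon$ in fixed dimension.

Three questions remain open: the behavior as $\delta/\varepsilon$ approaches $1$ or $2$, the best dependence of the constants on $s$, and whether the largest-residual rule keeps its $\log\log$ saving in high dimension.

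## 6. REFERENCES

[1] D. N. Tran, T. Xiong, S. P. Chin, and T. D. Tran, "Nonnegative matrix factorization with gradient vertex pursuit," in *ICASSP*, 2015.

[2] K. L. Clarkson, "More output-sensitive geometric algorithms," in *FOCS*, 1994.

[3] A. Kumar, V. Sindhwani, and P. Kambadur, "Fast conical hull algorithms for near-separable non-negative matrix factorization," in *ICML*, 2013.

[4] N. Gillis, "Successive nonnegative projection algorithm for robust nonnegative blind source separation," *SIAM J. on Imaging Sciences*, vol. 7, pp. 1420–1450, 2014.

[5] S. Arora, R. Ge, R. Kannan, and A. Moitra, "Computing a nonnegative matrix factorization – provably," in *STOC*, 2012, pp. 145–162.

[6] G. Barbarino and N. Gillis, "On the robustness of the successive projection algorithm," arXiv:2411.16195, 2024.

[7] A. Blum, S. Har-Peled, and B. Raichel, "Sparse approximation via generating point sets," in *SODA*, 2016, arXiv:1507.02574.

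[8] I. Bárány and D. G. Larman, "Convex bodies, economic cap coverings, random polytopes," *Mathematika*, vol. 35, pp. 274–291, 1988.

[9] C. Vernicos and C. Walsh, "Flag-approximability of convex bodies and volume growth of Hilbert geometries," arXiv:1809.09471, 2018.

[10] C. M. Goldie and S. Resnick, "Records in a partially ordered set," *Annals of Probability*, vol. 17, pp. 678–699, 1989.
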